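\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{notation}{Notation}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}\mathrm{ar}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{Optimal normal mixture approximations and total variation lower bounds for the
matrix-variate $T$ distribution, with an application to Hotelling's $T$ statistic}
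\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the normal approximation to the $d\times m$ matrix-variate $T$ distribution
with $\nu$ degrees of freedom ($d\le m$) improves if one allows mixtures of $N$ normal
distributions with arbitrary weights, means and covariances. For $\nu\ge1$, the smallest $N$
that achieves a fixed total variation error in $(0,1)$ satisfies
\[
\log N\sim\frac12\sum_{i=0}^{d-1}(d-i)\log\Big(1+\frac{m}{\nu+i}\Big)
\qquad\text{whenever } md/\nu\to\infty .
\]
For fixed $\delta\in(0,1)$ and $N\le\{1+m/(\nu+d-1)\}^{(1-\delta)d(d+1)/4}$, the best error has
order $\min\{1,md/\nu\}$, as it does for $N=1$. When $1\ll d\ll m\ll\nu$, we find the best error
up to $\oo(1)$ for every $N$. For Hotelling's $T$ statistic in dimension $m$, with $\nu\ge1$ and
a fixed error, the number of components has order $\sqrt{1+m/\nu}$. The lower bounds come from
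a symmetrization inequality for normal densities on matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $d,m\in\N$ and $\nu>0$, and put $n:=\nu+d-1$. Given positive definite matrices
$\Sigma\in\R^{d\times d}$ and $\Omega\in\R^{m\times m}$, the centered matrix-variate $T$
distribution $T_{d,m}(\nu,\Sigma,\Omega)$ is the law $\PP_{\nu,\Sigma,\Omega}$ on
$\R^{d\times m}$ with density
\[
K_{\nu,\Sigma,\Omega}(x):=\frac{\Gamma_d(\frac{n+m}{2})}{\Gamma_d(\frac n2)}\,
\frac{|\Id_d+\nu^{-1}\Sigma^{-1}x\Omega^{-1}x^{\top}|^{-(n+m)/2}}
{(\nu\pi)^{md/2}|\Sigma|^{m/2}|\Omega|^{d/2}},
\]
where $\Gamma_d(z):=\pi^{d(d-1)/4}\prod_{j=0}^{d-1}\Gamma(z-j/2)$. It is a continuous mixture
of normal laws. Indeed, if $S\sim\mathrm{Wishart}_d(n,\Id_d)$ and $Z$ is an independent
$d\times m$ matrix of i.i.d.\ standard normal variables, then
\citep[Theorem~4.2.1]{GN}
\begin{equation}\label{eq:rep}
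X:=S^{-1/2}Z\qquad\text{satisfies}\qquad \sqrt{\nu}\,X\sim T_{d,m}(\nu,\Id_d,\Id_m).
\end{equation}

\citet{Ouimet} expanded $K_{\nu,\Sigma,\Omega}$ around the matrix-variate normal density with
the same covariances, and bounded the total variation distance between the two laws by
$C(md)^{3/2}/\nu$ as $\nu\to\infty$. To see how far an approximation of this kind can go, we
remove the constraints on the normal law and allow several of them. Let $\GG_N$ be the set of
mixtures of at most $N$ nondegenerate normal laws on $\R^{d\times m}$. The weights, the means and
the $md\times md$ covariance matrices are arbitrary, so no Kronecker structure is imposed.
For $N\in\N$ and $\varepsilon\in(0,1)$, set
\[
\Err_N:=\inf_{\QQ\in\GG_N}\|\PP_{\nu,\Sigma,\Omega}-\QQ\|,\qquad
N_\varepsilon:=\min\{N\in\N:\Err_N\le\varepsilon\},
\]
where $\|\PP-\QQ\|:=\sup_H|\PP(H)-\QQ(H)|$. Invertible linear maps preserve $\GG_N$, so these
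quantities do not depend on $\Sigma$ and $\Omega$. Transposition sends
$T_{d,m}(\nu,\Sigma,\Omega)$ to $T_{m,d}(\nu,\Omega,\Sigma)$, so \emph{we assume $d\le m$
throughout}, with no loss of generality.

Our first aim (Theorem~\ref{thm:number}) is to determine $N_\varepsilon$ for fixed
$\varepsilon$. For $\nu\ge1$ and $md/\nu\to\infty$, its logarithm is asymptotic to the mutual
information between $S$ and $X$ in \eqref{eq:rep}. To this order, nothing is better than
sampling the components from the Wishart representation.

Our second aim (Theorems~\ref{thm:rate} and~\ref{thm:profile}) is to describe the error when
there are fewer components. A single normal law achieves the order $\min\{1,md/\nu\}$, and we
give an explicit range of $N$ in which this order cannot be improved. When
$1\ll d\ll m\ll\nu$, we compute $\Err_N$ up to $\oo(1)$ for all $N$. All the lower bounds
rest on one inequality (Theorem~\ref{thm:overlap}).

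As practical motivation, finite mixtures of matrix-variate normal laws are a standard model for
three-way data \citep{Viroli}, while the matrix-variate $T$ law is the conjugate predictive
distribution in the multivariate linear model \citep{Dawid}. Our results give the cost of
reproducing the second with the first.

The results are stated and compared with earlier work in Section~\ref{sec:main}. Their proofs
are in Section~\ref{sec:proofs}, and use three lemmas on Wishart matrices from
Appendix~\ref{sec:technical}.

\begin{notation}
We write $a=\OO(b)$ if $|a|\le Cb$ for a universal constant $C$, and $a\asymp b$ if also
$b=\OO(a)$. Subscripts list the parameters on which a constant may depend. The symbols
$\oo(\cdot)$, $\sim$ and $\ll$ refer to sequences along which $d$, $m$ and $\nu$ may all vary.
The determinant is $|\cdot|$, the operator norm is $\|\cdot\|_{\op}$, the digamma function is
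$\psi$, and $\Phi$ is the standard normal distribution function. Finally,
$x_+:=\max\{x,0\}$ and $\beta:=d(d+1)/4$.
\end{notation}

\section{Main Results}\label{sec:main}

Let $g$ be the density of $Z$, and define the non-integrable function
\[
h(x):=\pi^{-md/2}\,\Gamma_d(m/2)\,|xx^{\top}|^{-m/2}\in(0,\infty],\qquad x\in\R^{d\times m}.
\]
For $N=1$, the first theorem says that no normal density overlaps a multiple of $h$ more than
$g$ does. In this way it eliminates the unknown means and covariances.

\begin{theorem}[Overlap inequality]\label{thm:overlap}
Let $d\le m$, $N\in\N$ and $\tau>0$. If $\QQ\in\GG_N$ has density $q$, then
\begin{equation}\label{eq:overlap}
\int\min\{q,\tau h\}\le\int\min\{g,N\tau h\}.
\end{equation}
Consequently, every law $\PP$ on $\R^{d\times m}$ with a density $p$ satisfies
\begin{equation}\label{eq:converse}
\inf_{\QQ\in\GG_N}\|\PP-\QQ\|\ge\int\min\{p,\tau h\}-\int\min\{g,N\tau h\}.
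\end{equation}
\end{theorem}

The proof recenters one row or column conditionally on the others. This is a Gaussian instance
of fiber symmetrization, which goes back to \citet{McMullen}. Symmetrization inequalities for
random determinants and volumes are developed by \citet{PP}, and \citet{Haddad} applies fiber
symmetrization on both sides of a matrix to integrals of powers of the determinant. We borrow
this technique. What we add is its use against mixtures, with a comparison function $h$ for which
\eqref{eq:converse} is explicit for the $T$ distribution.

For real $k>d-1$, let
\[
G(k):=\log\Gamma_d(k/2)-\frac{kd}{2}\log\frac{k}{2e},\qquad
V(k):=k^2G''(k)=\frac{k^2}{4}\sum_{j=0}^{d-1}\psi'\Big(\frac{k-j}{2}\Big)-\frac{kd}{2},
\]
and put
\[
\II:=\int_n^{n+m}\frac{V(k)}{k}\rd k,\qquad
\II_0:=\frac12\sum_{i=0}^{d-1}(d-i)\log\Big(1+\frac{m}{\nu+i}\Big).
\]
By Lemma~\ref{lem:laws}, $\II$ is the mutual information between $S$ and $X$.

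\begin{theorem}[Number of components]\label{thm:number}
Let $d\le m$, $\nu>0$ and $N\in\N$. Then
\begin{align}
\Err_N&\ge1-\frac{28\,V(\min\{m,n\})}{(\II-\log N)^2}&&\text{if }\log N<\II,\label{eq:cut.low}\\
\Err_N&\le\frac{17\,V(n)}{(\log N-\II)^2}&&\text{if }\log N>\II.\label{eq:cut.up}
\end{align}
Now fix $\varepsilon\in(0,1)$ and assume $\nu\ge1$. Uniformly in $d$, $m$ and $\nu$,
\begin{equation}\label{eq:additive}
\log N_\varepsilon=\II_0+\OO_\varepsilon\big(d\log(2d)\big).
\end{equation}
Moreover, along every sequence with $\nu\ge1$ and $md/\nu\to\infty$,
\begin{equation}\label{eq:equivalent}
\log N_\varepsilon\sim\II\sim\II_0 .
\end{equation}
\end{theorem}

For example, when $d=m=\nu\to\infty$, the sum $\II_0$ is a Riemann sum, and
\[
\frac{\log N_\varepsilon}{d^2}\to\frac12\int_0^1(1-x)\log\frac{2+x}{1+x}\rd x
=\frac{9\log3-12\log2-1}{4}\approx0.142
\]
for each $\varepsilon\in(0,1)$. For fixed $d$ and $\nu\ge1$, \eqref{eq:additive} gives
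$N_\varepsilon\asymp_{d,\varepsilon}(1+m/\nu)^{d(d+1)/4}$.

The case $d=1$ covers Hotelling's statistic. Let $Y$ be standard normal in $\R^m$ and let
$W\sim\mathrm{Wishart}_m(k,\Id_m)$ be independent of $Y$, with $k\ge m$. The vector
$(W/k)^{-1/2}Y$, whose squared length is Hotelling's $T^2$, is a multiple of a multivariate
Student vector with $\nu=k-m+1$ degrees of freedom. Its law therefore requires
\[
N_\varepsilon\asymp_\varepsilon\sqrt{1+\frac m\nu}=\sqrt{\frac{k+1}{k-m+1}}
\]
normal components, uniformly in $k\ge m\ge1$.

That mutual information governs the size of an approximating mixture is an idea of
\citet{Wyner} and \citet{HV}. Our upper bound \eqref{eq:cut.up} is their random coding argument,
in the form given by \citet{Hayashi} and \citet{Cuff}. The converse theorems of channel
resolvability concern mixtures of the conditional laws of a given channel, so they do not
identify the cheapest normal representation of a given law. The main content of
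Theorem~\ref{thm:number} is the lower bound against all normal components. In the approximation
literature, \citet{MWY} determine the order of the number of components for univariate location
mixtures with a fixed variance, and \citet{LM} study the best approximation of a Gaussian scale
mixture by one Gaussian law in $L^2$. We know of no earlier lower bound on $N_\varepsilon$ in
growing dimension for the matrix-variate $T$ distribution.

The next theorem also covers small errors.

\begin{theorem}[Order of the best error]\label{thm:rate}
For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all $d\le m$, $\nu>0$ and
$1\le N\le(1+m/n)^{(1-\delta)d(d+1)/4}$,
\[
c_\delta\min\Big\{1,\frac{md}{\nu}\Big\}\le\Err_N\le\Err_1\le\min\Big\{1,\frac{4md}{\nu}\Big\}.
\]
For $\nu>2$, the normal law with the same mean and covariances as $\PP_{\nu,\Sigma,\Omega}$ is
within total variation distance $1.1\,md/(\nu-2)$ of it.
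\end{theorem}

Thus the factor $(md)^{3/2}$ in the total variation bound of \citet{Ouimet} can be lowered to
$md$, and no choice of normal law, or of a mixture of the stated size, lowers it further.
For a single normal law, sharp univariate bounds are due to \citet{Pinelis}.
\citet{GOR} prove a Wasserstein bound of order $(md)^2/\nu$ and show that the rate $1/\nu$ is
optimal in fixed dimensions. The scale $md\asymp\nu$ parallels the threshold found by
\citet{JM} for blocks of a Haar orthogonal matrix.

In the following regime, the bound \eqref{eq:converse} is asymptotically an equality for the
best $\tau$.

\begin{theorem}[Limit of the best error]\label{thm:profile}
If $d\to\infty$, $m/d\to\infty$ and $\nu/m\to\infty$, then
\[
\sup_{N\in\N}\bigg|\,\Err_N-\bigg\{2\Phi\bigg(\frac{(\II-\log N)_+}{d}\bigg)-1\bigg\}\bigg|\to0 .
\]
In particular, for fixed $\varepsilon\in(0,1)$,
$\log N_\varepsilon=\big(\II-d\,\Phi^{-1}(\tfrac{1+\varepsilon}{2})\big)_++\oo(d)$.
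\end{theorem}

In this regime $\II\sim md^2/(4\nu)$, by Lemma~\ref{lem:G}. If in addition
$md/\nu\to c\in(0,\infty)$ and $d^{-1}\log N\to\rho$, then
$\Err_N\to2\Phi((c/4-\rho)_+)-1$. Hence $e^{\oo(d)}$ components have the same limiting error as
one, and the error tends to zero exactly when $\rho\ge c/4$.

We do not determine the limiting profile outside the regime of Theorem~\ref{thm:profile}, or the
sharp dependence of $N_\varepsilon$ on $\varepsilon$ as $\varepsilon\to0$. The lower bounds
extend to the Hellinger distance, which dominates total variation up to a constant. We make no
claim for weaker metrics.

\section{Proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:overlap}]
We start with a single normal density $q$. Consider the normal densities $\tilde q$ that have
the same covariance determinant as $q$ and satisfy
\[
\int\min\{\tilde q,\tau h\}\ge\int\min\{q,\tau h\},\qquad
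\int\tr(xx^\top)\,\tilde q(x)\rd x\le\int\tr(xx^\top)\,q(x)\rd x .
\]
Their means and covariances form a nonempty compact set. Indeed, a bounded trace and a fixed
determinant keep the eigenvalues away from $0$ and $\infty$, and the overlap is continuous in the
parameters by Scheff\'e's lemma. Choose $\tilde q$ in this set with the smallest second moment
$\int\tr(xx^\top)\tilde q$. We claim that $\tilde q$ is centered and has a scalar covariance.

For unit vectors $\theta\in\R^m$ and $u\in\R^d$, define the subspaces
\[
F_\theta:=\{v\theta^\top:v\in\R^d\},\qquad F^u:=\{uw^\top:w\in\R^m\}.
\]
Let $F$ be one of them and let $z\in F^\perp$. Then $y\mapsto|(z+y)(z+y)^\top|$ is even and convex
on $F$. For $y=v\theta^\top$, we have $z\theta=0$, so this determinant equals
\[
|zz^\top+vv^\top|=|zz^\top|+v^\top\mathrm{adj}(zz^\top)\,v,
\]
and the adjugate is nonnegative definite. For $y=uw^\top$, rotate $u$ to the last coordinate
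vector. The determinant is then the Gram determinant of the first $d-1$ rows, times the squared
distance from $w$ to their span. In both cases, the sets $\{y\in F:\tau h(z+y)>t\}$ are
symmetric and convex.

By Gaussian conditioning, $\tilde q(z+y)=q_1(z)\,q_2(y-\mu(z))$, where $q_1$ is a normal density
on $F^\perp$, $q_2$ is a centered normal density on $F$, and $\mu:F^\perp\to F$ is affine. The
normal density $q^*(z+y):=q_1(z)q_2(y)$ has the same covariance determinant as $\tilde q$. Its
second moment is smaller by $\int\tr(\mu(z)\mu(z)^\top)q_1(z)\rd z$. For fixed $z$,
\[
\int_F\min\{\tilde q,\tau h\}(z+y)\rd y
=\int_0^\infty\mathrm{vol}\big((C_t+\mu(z))\cap D_t\big)\rd t,
\]
where $C_t:=\{y:q_1(z)q_2(y)>t\}$ and $D_t:=\{y:\tau h(z+y)>t\}$. The inequality of
\citet{Anderson} states that $\mathrm{vol}((C+\mu)\cap D)\le\mathrm{vol}(C\cap D)$ for symmetric
convex sets $C$ and $D$ and every vector $\mu$. Integrating in $z$ gives
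$\int\min\{q^*,\tau h\}\ge\int\min\{\tilde q,\tau h\}$. By minimality, $\mu\equiv0$.

So, under $\tilde q$, the component in $F$ is centered and independent of the component in
$F^\perp$, for every $F$ as above. Hence the mean is zero, and the covariance operator preserves
each line $F_\theta\cap F^u=\R\,u\theta^\top$. In particular, all the coordinate matrices are
eigenvectors, and so is their sum, which has rank one. The eigenvalues are therefore equal, which
proves the claim.

We now have $\tilde q(x)=s^{-md}g(x/s)$ for some $s>0$. Since $h(x)=s^{-md}h(x/s)$, a change of
variables gives
\[
\int\min\{q,\tau h\}\le\int\min\{\tilde q,\tau h\}=\int\min\{g,\tau h\}.
\]
This is \eqref{eq:overlap} for $N=1$. For a mixture $q=\sum_i\alpha_iq^{(i)}$ with at most $N$
positive weights, apply it with $\tau/\alpha_i$ in place of $\tau$:
\[
\int\min\{q,\tau h\}\le\sum_i\int\min\{\alpha_iq^{(i)},\tau h\}
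\le\sum_i\int\min\{\alpha_ig,\tau h\}\le\int\min\{g,N\tau h\}.
\]
Finally, \eqref{eq:converse} follows by integrating
$\min\{p,\tau h\}-\min\{q,\tau h\}\le(p-q)_+$.
\end{proof}

From now on, $X$, $S$ and $Z$ are as in \eqref{eq:rep}. By linear invariance, $\Err_N$ is the
distance from the law of $X$ to $\GG_N$. Let $p$ be the density of $X$, let $q_S$ be its normal
conditional density given $S$, and set
\begin{equation}\label{eq:variables}
L_m:=\log\frac{h(Z)}{g(Z)},\qquad\Lambda:=\log\frac{h(X)}{p(X)},\qquad
\iota:=\log\frac{q_S(X)}{p(X)}.
\end{equation}
Lemma~\ref{lem:laws} describes these variables. In particular, $\VV(L_m)=V(m)$, and $\Lambda$
has the law of $L_m+J$, where $J$ is independent of $L_m$ and
\begin{equation}\label{eq:J}
\EE[J]=\II,\qquad\VV(J)=V(n)-V(n+m),\qquad J\ge\beta\log(1+m/n)\quad\text{a.s.}
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:number}]
Let $\xi$ be a standard exponential variable independent of everything else, and put
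$U:=L_m+\xi$. For $\tau=e^{-t}$,
\[
\int\min\{p,\tau h\}=\EE\big[\min\{1,e^{\Lambda-t}\}\big]=\PP(\Lambda+\xi>t)=\PP(U+J>t).
\]
In the same way, $\int\min\{g,N\tau h\}=\PP(U+\log N>t)$. Thus \eqref{eq:converse} reads
\begin{equation}\label{eq:lower}
\Err_N\ge\PP(U+J>t)-\PP(U+\log N>t),\qquad t\in\R .
\end{equation}

For the other direction, let $S_1,\dots,S_N$ be independent copies of $S$. The random mixture
$N^{-1}\sum_iq_{S_i}$ has expectation $p$. Write $q_S=q_S^++q_S^-$, where
$q_S^+:=q_S\ind_{\{q_S>e^tp\}}$. Then $\int\EE[q_S^+]=\PP(\iota>t)$, and
$\VV(q_S^-(x))\le e^tp(x)^2$ for every $x$. Using the triangle inequality for the first part and
the Cauchy--Schwarz inequality for the second, we get
\begin{equation}\label{eq:upper}
\Err_N\le\frac12\,\EE\int\Big|\frac1N\sum_{i=1}^Nq_{S_i}-p\Big|
\le\PP(\iota>t)+\frac12\sqrt{e^t/N},\qquad t\in\R .
\end{equation}

By Lemma~\ref{lem:G}, $V$ is nonincreasing and $V\ge\beta\ge1/2$. With $v:=V(\min\{m,n\})$, it
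follows that $\VV(U)\le3v$ and $\VV(U+J)\le4v$. If $x:=\II-\log N>0$, take
$t=\EE[U]+\log N+x/2$ in \eqref{eq:lower}. Chebyshev's inequality gives
$\Err_N\ge1-16v/x^2-12v/x^2$, which is \eqref{eq:cut.low}. If $x:=\log N-\II>0$, take
$t=\II+x/2$ in \eqref{eq:upper}. Lemma~\ref{lem:laws} gives $\EE[\iota]=\II$ and
$\VV(\iota)\le2V(n)$, so $\Err_N\le8V(n)/x^2+\frac12e^{-x/4}$. Since $x^2e^{-x/4}\le9$, this
proves \eqref{eq:cut.up}. Consequently, for a constant $C_\varepsilon$,
\begin{equation}\label{eq:window}
\II-C_\varepsilon\sqrt{V(m)+V(n)}\le\log N_\varepsilon\le\II+C_\varepsilon\sqrt{V(n)} .
\end{equation}

Assume now that $\nu\ge1$, and put $\ell:=d\{2+\log(n/\nu)\}\le d(2+\log d)$.
Lemma~\ref{lem:G} gives
\[
0\le\II-\II_0\le\ell,\qquad\sqrt{V(n)}\le2\ell,\qquad V(m)\le\tfrac32d^2(2+\log d).
\]
Together with \eqref{eq:window}, this proves \eqref{eq:additive}.

Next let $md/\nu\to\infty$. We check that $\ell=\oo(\II)$, using
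$\II\ge\frac{d^2}{4}\log(1+m/n)$. If $\nu\ge d$, then $n\le2\nu$ and
\[
\frac{\II}{\ell}\ge\frac{d}{12}\log\Big(1+\frac{m}{2\nu}\Big)
\ge\frac1{12}\log\Big(1+\frac{md}{2\nu}\Big).
\]
If $\nu<d$, then $n\le2d$ and $\II/\ell\ge d\log(1+\frac{m}{2d})/(8+4\log d)$. This diverges
because $m\ge d$ and $md\to\infty$. Hence $\II\sim\II_0$ and
$\log N_\varepsilon\le(1+\oo(1))\II_0$.

For nearly square matrices, $\sqrt{V(m)}$ need not be $\oo(\II)$, so we discard some rows. Fix
$\eta\in(0,1)$, let $r:=\lceil(1-\eta)d\rceil$, and use a superscript $(r)$ when $d$ is replaced
by $r$, with $m$ and $\nu$ unchanged. The first $r$ rows of a $T_{d,m}(\nu,\Id_d,\Id_m)$ matrix
have the law $T_{r,m}(\nu,\Id_r,\Id_m)$; see \citet{Dawid} or \citet[Section~4.3]{GN}. Taking
marginals preserves normality and contracts total variation. Also, $m-r+1\ge\eta m$. Therefore,
by Lemma~\ref{lem:G},
\begin{equation}\label{eq:rows}
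\Err_N\ge\Err_N^{(r)},\qquad V^{(r)}(m)\le\tfrac32r^2\{2+\log(1/\eta)\},\qquad
\beta^{(r)}\ge(1-\eta)^2\beta .
\end{equation}
As $mr/\nu\to\infty$, we have $\ell^{(r)}=\oo(\II^{(r)})$, and \eqref{eq:window} yields
$\log N_\varepsilon\ge\log N_\varepsilon^{(r)}\sim\II_0^{(r)}$.

The ratio $\II_0/\beta$ is the average of the decreasing sequence $\log(1+m/(\nu+i))$ with
weights $2(d-i)/\{d(d+1)\}$. For $l\le d$, the weight of $\{i\ge l\}$ is
$(1-\frac ld)(1-\frac{l}{d+1})$, which is nondecreasing in $d$. So $\II_0/\beta$ is nonincreasing
in $d$, and $\II_0^{(r)}\ge(1-\eta)^2\II_0$. Letting $\eta\to0$ proves \eqref{eq:equivalent}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
Suppose that $y:=\beta\log(1+m/n)-\log N>0$. By \eqref{eq:lower} and the almost sure bound in
\eqref{eq:J}, $\Err_N\ge\sup_t\PP(t<U\le t+y)$. By Chebyshev's inequality, $U$ lies with
probability at least $3/4$ in an open interval of length $4\sqrt{V(m)+1}$. Covering that interval
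by intervals of length $y$ gives
\begin{equation}\label{eq:small}
\Err_N\ge\frac34\cdot\frac{y}{y+4\sqrt{V(m)+1}} .
\end{equation}
We apply this to the first $r$ rows, with $\eta=\delta/4$ in \eqref{eq:rows}, which is valid for
all $\nu>0$. Since $n^{(r)}\le n$, the assumption on $N$ gives
\[
y^{(r)}\ge\frac{\delta\beta}{2}\log\Big(1+\frac mn\Big)
\ge\frac{\delta d}{8}\log\Big(1+\frac{md}{\nu+d}\Big)
\ge\frac{\delta d}{24}\min\Big\{1,\frac{md}{\nu}\Big\}.
\]
As $V^{(r)}(m)+1=\OO_\delta(d^2)$, the lower bound follows from \eqref{eq:small}.

For the upper bound, let $a:=\nu-2=n-d-1>0$. Since $\EE[S^{-1}]=\Id_d/a$, the matrix
$Z/\sqrt a$ has the same covariances as $X$. Call its density $q$. The quadratic terms in
$\log q_S(X)$ and $\log q(X)$ have equal expectations, and
\[
\EE[\log|S|]=d\log2+\sum_{j=0}^{d-1}\psi\Big(\frac{n-j}{2}\Big)=2G'(n)+d\log n .
\]
Using $G'(n)\le-\beta/n$ and $\II\ge\beta\log(1+m/n)$ from Lemma~\ref{lem:G}, we obtain
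\begin{align*}
\EE\Big[\log\frac{p(X)}{q(X)}\Big]
&=\EE\Big[\log\frac{q_S(X)}{q(X)}\Big]-\II=mG'(n)+\frac{md}{2}\log\frac na-\II\\
&\le-\frac{\beta m}{n}+\frac{2\beta m}{a}-\beta\Big(\frac mn-\frac{m^2}{2n^2}\Big)
=\frac{2\beta m(d+1)}{an}+\frac{\beta m^2}{2n^2}\le\frac94\Big(\frac{md}{a}\Big)^2,
\end{align*}
because $\beta\le d^2/2$ and $d+1\le2m$. By Pinsker's inequality, the total variation distance
is at most $\sqrt{9/8}\,md/a\le1.1\,md/(\nu-2)$. This is less than $4md/\nu$ if $\nu\ge4$.
If $\nu<4$, then $4md/\nu>1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:profile}]
Let $N$ vary arbitrarily along the sequence. After passing to a subsequence, we may assume that
$(\II-\log N)_+/d\to x\in[0,\infty]$. We must show that $\Err_N\to2\Phi(x)-1$.

By Lemma~\ref{lem:score}, both $U$ and $U+J$, centered and divided by $d/2$, converge in law to
the standard normal. If $x>0$, the choice $t=\EE[U]+(\II+\log N)/2$ in \eqref{eq:lower} gives
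\[
\liminf\Err_N\ge\Phi(x)-\{1-\Phi(x)\}.
\]
For $x=0$ this is trivial. It remains to prove the upper bound when $x<\infty$.

To do so, we sample the components from a $T$ law with more degrees of freedom. Write $\II(\nu)$
for $\II$, and $\PP_\nu$ for the law of $\sqrt{\nu-2}\,X$. Let $\PP_\infty$ be the law of $Z$, and
put $\II(\infty):=0$. For fixed $d$ and $m$, we have $\II(u)\to0$ as $u\to\infty$, and
$\|\PP_u-\PP_\infty\|\to0$ by Theorem~\ref{thm:rate}. By Lemma~\ref{lem:G},
\begin{equation}\label{eq:Iprime}
-\II'(\nu)=\frac{V(n)}{n}-\frac{V(n+m)}{n+m}\ge\frac{\beta m}{n(n+m)}>0 .
\end{equation}
Fix $\eta>0$ and define $\nu'\in[\nu,\infty]$ by
$\II(\nu')=\min\{\II(\nu),(\log N-\eta d)_+\}$. Then
\begin{equation}\label{eq:gap}
\II(\nu)-\II(\nu')\le(x+\eta+\oo(1))\,d .
\end{equation}
If $\nu'=\infty$, then $\PP_{\nu'}\in\GG_N$. Otherwise $\log N\ge\II(\nu')+\eta d$, and the
variable $\iota$ for $\nu'$ degrees of freedom has variance $\oo(d^2)$, by
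Lemmas~\ref{lem:G} and~\ref{lem:laws}. Hence \eqref{eq:upper}, with $t=\II(\nu')+\eta d/2$, shows
that $\PP_{\nu'}$ is within $\oo(1)$ of $\GG_N$. In both cases,
\[
\Err_N\le\Delta+\oo(1),\qquad\text{where }\Delta:=\|\PP_\nu-\PP_{\nu'}\| .
\]

We bound $\Delta$ by integrating a differential inequality, as is done for shift inequalities
\citep{Bobkov}. Let $\Psi:=\Phi'\circ\Phi^{-1}$. If $\zeta$ is standard normal and an event has
probability $y$, then the integral of $\zeta$ over the event is at most $\Psi(y)$ in absolute
value, the extreme cases being the tails of $\zeta$. Choose a Borel set $H$ that attains $\Delta$,
and put $y(u):=\PP_u(H)$. The derivative $y'(u)$ is the integral of the score over $H$ with
respect to $\PP_u$. Lemma~\ref{lem:score} therefore gives
\[
|y'(u)|\le\sigma(u)\{\Psi(y(u))+\omega\},\qquad u\ge\nu,
\]
where $0<\omega=\oo(1)$ does not depend on $u$, and $\sigma$ is defined in \eqref{eq:sigma}. By
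\eqref{eq:Iprime}, $\sigma(u)\le-(2+\oo(1))\,\II'(u)/d$ uniformly in $u\ge\nu$. The function
$1/(\Psi+\omega)$ is symmetric about $1/2$ and increases away from $1/2$. Hence, by
\eqref{eq:gap},
\[
\int_{(1-\Delta)/2}^{(1+\Delta)/2}\frac{\rd y}{\Psi(y)+\omega}
\le\bigg|\int_{y(\nu)}^{y(\nu')}\frac{\rd y}{\Psi(y)+\omega}\bigg|
\le\int_\nu^{\nu'}\sigma(u)\rd u\le2(x+\eta)+\oo(1).
\]
Since $(\Phi^{-1})'=1/\Psi$, Fatou's lemma shows that every limit point $\Delta_*$ of $\Delta$
satisfies $\Phi^{-1}((1+\Delta_*)/2)\le x+\eta$. Thus $\limsup\Err_N\le2\Phi(x+\eta)-1$, and we
let $\eta\to0$. The formula for $\log N_\varepsilon$ follows because $\Phi$ is continuous and
strictly increasing.
\end{proof}

\appendix
\section{Technical computations}\label{sec:technical}

The first lemma collects the properties of $G$ and $V$ used above. For $u>0$, define
\[
\chi(u):=\frac{1}{1-e^{-2u}}\sum_{j=0}^{d-1}e^{ju}-\frac{d}{2u}.
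\]

\begin{lemma}\label{lem:G}
The function $\chi$ is nondecreasing, $\chi(0+)=\beta$, and, for $k>d-1$,
\begin{equation}\label{eq:laplace}
-G'(k)=\int_0^\infty e^{-ku}\chi(u)\rd u,\qquad V(k)=\int_0^\infty ye^{-y}\chi(y/k)\rd y .
\end{equation}
In particular, $-G'(k)\ge\beta/k$, $V$ is nonincreasing, $V\ge\beta$, and
$\II\ge\beta\log(1+m/n)$. For $k\ge d$,
\[
V(k)\le\frac32\,d^2\Big(2+\log\frac{k}{k-d+1}\Big),
\]
and $V(k)\sim\beta$ when $k/d\to\infty$. If $\nu\ge1$, then
$0\le\II-\II_0\le d\{1+\log(n/\nu)\}$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:G}]
The functions $u/(1-e^{-2u})=\frac12(u+u\coth u)$ and $\sum_je^{ju}$ are positive, nondecreasing
and convex on $(0,\infty)$, so their product is convex. Hence $u\chi(u)$ is convex. It vanishes
at $0$, with slope $\sum_j(j+1)/2=\beta$. This proves the statements about $\chi$.

From $\psi'(x)=\int_0^\infty te^{-xt}(1-e^{-t})^{-1}\rd t$, we get
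$G''(k)=\int_0^\infty e^{-ku}u\chi(u)\rd u$. Also,
$G'(k)=\frac12\sum_j\psi(\frac{k-j}{2})-\frac d2\log\frac k2\to0$ as $k\to\infty$. These two facts
give \eqref{eq:laplace}.

The same integral for $\psi'$ gives the classical bounds
$0<\psi'(x)-x^{-1}-\frac12x^{-2}<\frac16x^{-3}$. So, for some $\theta_j\in(0,1)$,
\[
\frac{V(k)}{k}=\sum_{j=0}^{d-1}\bigg\{\frac{j+1}{2(k-j)}+\frac{j}{2(k-j)^2}
+\frac{\theta_jk}{3(k-j)^3}\bigg\}.
\]
For $k\ge d$, we have $k-j\ge1$ and $k/(k-j)\le j+1$. Therefore
\begin{equation}\label{eq:Vbounds}
0\le\frac{V(k)}{k}-\sum_{j=0}^{d-1}\frac{j+1}{2(k-j)}\le\sum_{j=0}^{d-1}\frac{j+1}{(k-j)^2}.
\end{equation}
This shows that $V(k)\sim\beta$ when $k/d\to\infty$. It also gives
\[
V(k)\le\frac{3d}{2}\sum_{j=0}^{d-1}\Big(1+\frac{d}{k-j}\Big),\qquad\text{where}\quad
\sum_{j=0}^{d-1}\frac1{k-j}\le1+\log\frac{k}{k-d+1}.
\]
Finally, if $\nu\ge1$, integrating \eqref{eq:Vbounds} over $[n,n+m]$ gives
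$0\le\II-\II_0\le\sum_j\frac{j+1}{n-j}\le d\{1+\log(n/\nu)\}$.
\end{proof}

For the next two lemmas, put
\[
A:=ZZ^\top,\qquad R:=A+S,\qquad B:=R^{-1/2}AR^{-1/2},\qquad b_0:=\frac{m}{n+m}.
\]
We use the following classical facts; see \citet{OR} and
\citet[Theorems~3.3.1 and~3.3.4]{Muirhead}. The matrix $R\sim\mathrm{Wishart}_d(n+m,\Id_d)$ is
independent of $B$. The law of $B$ is invariant under orthogonal conjugation, and its eigenvalues
$1>b_1>\dots>b_d>0$ have a density proportional to
\begin{equation}\label{eq:jacobi}
\prod_ib_i^{(m-d-1)/2}(1-b_i)^{(n-d-1)/2}\prod_{i<j}(b_i-b_j).
\end{equation}
By invariance, $\EE[B]$ is a scalar matrix. Taking expectations in $A=R^{1/2}BR^{1/2}$ then gives
$\EE[B]=b_0\Id_d$.

\begin{lemma}\label{lem:laws}
Let $d\le m$ and $\nu>0$. The variables in \eqref{eq:variables} satisfy $\VV(L_m)=V(m)$ and
\[
\EE[\iota]=\II,\qquad\VV(\iota)=V(n)+\frac{m-n}{m+n}\,V(n+m).
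\]
Moreover, $\Lambda$ has the law of $L_m+J$ for a variable $J$ that is independent of $L_m$ and
satisfies \eqref{eq:J}.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:laws}]
For $k>d-1$, the $\mathrm{Wishart}_d(k,\Id_d)$ density is $w_k(W)|W|^{-(d+1)/2}$, where
\[
w_k(W):=\frac{|W|^{k/2}e^{-\tr(W)/2}}{2^{kd/2}\,\Gamma_d(k/2)} .
\]
Since $|XX^\top|=|A|/|S|$ and $|\Id_d+XX^\top|=|R|/|S|$, substitution gives
\begin{gather}
\frac{q_S(X)}{h(X)}=\frac{g(Z)}{h(Z)}=w_m(A),\notag\\
\frac{p(X)}{h(X)}=\frac{w_m(A)\,w_n(S)}{w_{n+m}(R)}
=\frac{\Gamma_d(\frac{n+m}{2})}{\Gamma_d(\frac m2)\Gamma_d(\frac n2)}\,
|B|^{m/2}\,|\Id_d-B|^{n/2}.\label{eq:ph}
\end{gather}
Thus $L_m=-\log w_m(A)$. Setting $L_n:=-\log w_n(S)$ and $L_{n+m}:=-\log w_{n+m}(R)$, where $L_m$
and $L_n$ denote distinct variables even if $m=n$, we have
\[
\iota=L_n-L_{n+m},\qquad\Lambda+L_{n+m}=L_m+L_n .
\]
On each side of the last identity the two summands are independent, because $\Lambda$ is a
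function of $B$.

Let $k\in\{m,n,n+m\}$ and $(1-s)k>d-1$. The multivariate gamma integral, followed by
\eqref{eq:laplace}, gives
\begin{equation}\label{eq:mgf}
\log\EE[e^{sL_k}]=G((1-s)k)-(1-s)G(k)
=sG(k)+\int_0^\infty(e^{sy}-1)\,\frac{e^{-y}\chi(y/k)}{y}\rd y .
\end{equation}
Hence $\VV(L_k)=V(k)$ and $\EE[L_k]=G(k)-kG'(k)$. The last expression has derivative $-V(k)/k$,
so $\EE[\iota]=\II$. From $S=R^{1/2}(\Id_d-B)R^{1/2}$ and $\EE[B]=b_0\Id_d$, we see that
$\EE[L_n\mid R]=\frac{n}{n+m}L_{n+m}$ up to an additive constant. So the covariance of $L_n$ and
$L_{n+m}$ is $\frac{n}{n+m}V(n+m)$, which gives $\VV(\iota)$.

By Lemma~\ref{lem:G}, the function $e^{-y}\{\chi(y/n)-\chi(y/(n+m))\}/y$ is nonnegative and has
a finite first moment. It is therefore the L\'evy density of an infinitely divisible variable
$J_0\ge0$ without drift, which we take independent of $(S,Z)$. Put $J:=J_0+G(n)-G(n+m)$. Then
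$J\ge\beta\log(1+m/n)$, because $-G'(k)\ge\beta/k$. By \eqref{eq:mgf}, $L_n$ has the law of
$L_{n+m}+J$, which gives the mean and variance of $J$. Finally, for $s\le0$,
\[
\EE[e^{s\Lambda}]=\frac{\EE[e^{sL_m}]\,\EE[e^{sL_n}]}{\EE[e^{sL_{n+m}}]}
=\EE[e^{sL_m}]\,\EE[e^{sJ}],
\]
and the Laplace transform determines the law.
\end{proof}

The last lemma is needed only for Theorem~\ref{thm:profile}. For $\nu>2$, let $p_\nu$ be the
density of $\sqrt{\nu-2}\,X$, and define the score and its scale by
\begin{equation}\label{eq:sigma}
\Theta_\nu:=(\partial_\nu\log p_\nu)\big(\sqrt{\nu-2}\,X\big),\qquad
\sigma(\nu):=\frac{md}{2(\nu-2)(n+m)} .
\end{equation}
Locally in $\nu$, the derivative $\partial_\nu p_\nu$ is dominated by an integrable function. We
may thus differentiate under the integral sign, and $\EE[\Theta_\nu]=0$.

\begin{lemma}\label{lem:score}
Let $d\to\infty$, $m/d\to\infty$ and $\nu/m\to\infty$. Then $2(L_m-\EE[L_m])/d$ and
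$2(\Lambda-\EE[\Lambda])/d$ converge in law to the standard normal. Moreover, there is
$\omega=\oo(1)$ such that, for every $u\ge\nu$, one can construct a standard normal variable
$\zeta$, on an extension of the probability space, with
$\EE|\Theta_u/\sigma(u)-\zeta|\le\omega$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:score}]
By \eqref{eq:mgf}, the cumulant generating function of $2(L_m-\EE[L_m])/d$ has second derivative
$4V((1-s)m)/\{d(1-s)\}^2$ at the point $z$, where $s=2z/d$. By Lemma~\ref{lem:G}, this tends to
$1$ uniformly for bounded $z$, which proves the first limit. The second follows from
Lemma~\ref{lem:laws}, since $\VV(J)=V(n)-V(n+m)=\oo(d^2)$.

We now compare the score with $\Lambda$. Let $a:=\nu-2=n-d-1$. The density $p_\nu(x)$ is
proportional to $|\Id_d+xx^\top/a|^{-(n+m)/2}$, and the eigenvalues of $XX^\top$ are
$b_i/(1-b_i)$. Hence, up to an additive constant,
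\[
\Theta_\nu=\frac12\sum_i\log(1-b_i)+\frac{n+m}{2a}\sum_ib_i .
\]
Together with \eqref{eq:ph}, this shows that $a\Theta_\nu+b_0\Lambda=\sum_if(b_i)$ for a function
$f$ with
\[
2b(1-b)f'(b)=(d+1)b-(n+m)(b-b_0)^2 .
\]

We use the inequality of \citet[Theorem~4.1]{BL}, in its standard form on an open convex set: for
a probability density $e^{-\phi}$ with $\nabla^2\phi$ positive definite, and a $C^1$ function $F$
of finite variance, $\VV(F)\le\EE[\nabla F^\top(\nabla^2\phi)^{-1}\nabla F]$. For the density
\eqref{eq:jacobi}, the terms $-\log(b_i-b_j)$ are convex. Eventually $n\ge m\ge2(d+1)$, and then
$\nabla^2\phi$ dominates the diagonal matrix with entries
\[
\frac m4\bigg\{\frac1{b_i^2}+\frac1{(1-b_i)^2}\bigg\}\ge\frac{m}{8\,b_i^2(1-b_i)^2}.
\]
Therefore
\begin{equation}\label{eq:BL}
\VV(a\Theta_\nu+b_0\Lambda)\le\frac2m\sum_{i=1}^d
\EE\Big[\big\{(d+1)b_i-(n+m)(b_i-b_0)^2\big\}^2\Big].
\end{equation}

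To bound the right-hand side, we note that, for $W\sim\mathrm{Wishart}_d(k,\Id_d)$ and $k\ge d$,
\begin{equation}\label{eq:opnorm}
\EE\big[\|W-k\Id_d\|_\op^4\big]=\OO(k^2d^2).
\end{equation}
For integer $k$, this holds because the singular values of a $d\times k$ standard normal matrix
are all within $\sqrt d+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$
\citep[Theorem~II.13]{DS}. For real $k$, add an independent Wishart matrix with
$\lceil2k\rceil-k$ degrees of freedom and apply Jensen's inequality conditionally on $W$. Now
\[
R^{1/2}(B-b_0\Id_d)R^{1/2}=(A-m\Id_d)-b_0\{R-(n+m)\Id_d\}.
\]
By \eqref{eq:opnorm}, the operator norm of the right-hand side has fourth moment $\OO(m^2d^2)$.
That of the left-hand side is at least $\lambda_{\min}(R)\,\|B-b_0\Id_d\|_\op$, a product of
independent variables. By \eqref{eq:opnorm} again, $\EE[\lambda_{\min}(R)]\ge(n+m)/2$ eventually.
Hence
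\[
\EE\big[\max_i|b_i-b_0|^4\big]=\OO\Big(\frac{m^2d^2}{(n+m)^4}\Big).
\]
Each expectation in \eqref{eq:BL} is thus $\OO(d^2b_0^2)$, and
$\VV(a\Theta_\nu+b_0\Lambda)=\OO(b_0^2d^3/m)$. Since $a\sigma(\nu)=b_0d/2$, we conclude that
\[
\EE\bigg[\bigg(\frac{\Theta_\nu}{\sigma(\nu)}+\frac{2(\Lambda-\EE[\Lambda])}{d}\bigg)^2\bigg]
=\OO\Big(\frac dm\Big)\to0 .
\]
So $\Theta_\nu/\sigma(\nu)$ is bounded in $L^2$ and converges in law to the standard normal. It
therefore converges in the $L^1$ Wasserstein distance, which provides the coupling. Every
sequence $u\ge\nu$ satisfies the same assumptions as $\nu$, so the convergence is uniform over
$u\ge\nu$.
\end{proof}

\end{document}
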